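\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diam}{\operatorname{diam}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Random Bipartite Matching on General Networks: A Uniform Gaussian Formula, Sharp Error Bounds, and Effective Resistances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ random supply points are matched to $n$ random demand points on a network, the expected optimal distance is of order $\sqrt n$ if the two distributions agree and of order $n$ if they differ, as shown by Zhai and Ouyang. This paper replaces these orders of magnitude by one formula with a bounded additive error.

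We prove that the expected distance equals the expected value of a Gaussian convex-flow program up to a universal constant times the total length of the network. This holds for every network, every pair of distributions and every $n$, and the order of the error is optimal.

We then refine both regimes. For identical distributions with density bounded below relative to the uniform one, the square-root law has relative error $O(|\E|/n)$ on every network with $|\E|$ edges, which is again optimal. For distinct distributions whose limiting flow has simple zeros, the expected distance is a linear term plus a mean effective resistance plus $o(1)$. Finally, a canonical optimal flow is sub-Gaussian with the optimal variance proxy $n/2$ for all networks and distributions.
\end{abstract}

\section{Introduction}
Minimum-distance bipartite matching pairs two equally large sets of points so that the total distance within pairs is as small as possible. In ride-hailing and delivery services the points lie on a road network and change from one period to the next. A planner therefore needs the expected optimal distance $z_n$ for $n$ supply points drawn from a distribution $\mu$ and $n$ demand points drawn from a distribution $\nu$. A useful formula should come with an error bound that survives when the network is large or when $\mu$ and $\nu$ are close.

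The deterministic problem is a separable convex-flow problem with one variable per edge \cite{TBF,TF}. Approximate formulas for the random problem were proposed in \cite{ZSO}. Zhai and Ouyang \cite{ZO} used the flow formulation to obtain, for a fixed network and fixed distributions,
\begin{equation}\label{eq:old}
z_n\asymp\sqrt n\quad(\mu=\nu),\qquad z_n\asymp n\quad(\mu\ne\nu).
\end{equation}
For $\mu=\nu$ they also proved that the optimal flows are sub-Gaussian with an $O(n)$ variance proxy. All implied constants depend on the instance.

Statistical optimal transport gives more precise information. Limit laws for the empirical cost are known on the line \cite{BGM}, on finite spaces \cite{SM}, and whenever the dual class is Donsker \cite{HKSM}. On a fixed network they determine $z_n$ up to $o(\sqrt n)$. Applying the Koml\'os--Major--Tusn\'ady coupling \cite{KMT} along a walk that covers a network of total length $L$ gives a Gaussian approximation with error $O(L\log n)$. On a tree the cost is an integral of absolute values of scalar sums, and the mean central limit theorem \cite{Ess} removes the logarithm. That argument is unavailable in the presence of cycles, because the optimal flow is then a nonlinear function of the whole sample.

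Recent work has concentrated on other geometries. Gaussian replacement yields the leading constant of planar matching \cite{AGGT}. Xu \cite{Xu} expanded the quadratic cost on surfaces up to $o(1)$, and proved an exact averaging identity for general costs that we use in Section~\ref{sec:same}. Finite-sample matching inequalities in general metric spaces also appear in work on online matching \cite{FMV,Sharp}. We are not aware of a bounded additive error for general networks.

This paper makes four contributions. First, and mainly, Theorem~\ref{thm:main} shows that
\[
\Big|z_n-\Exp\big\|n(\mu-\nu)+\sqrt{2n}\,G_\rho\big\|\Big|\le CL,\qquad \rho=\tfrac12(\mu+\nu),
\]
where $\|\cdot\|$ is the convex-flow cost, $G_\rho$ is the Brownian bridge of $\rho$, and $C$ is universal. This contains both cases of \eqref{eq:old} and the whole transition between them. Second, for $\mu=\nu$ with a density bounded below, Theorem~\ref{thm:same} gives the square-root law with relative error $O(|\E|/n)$. The law is thus accurate once there are many points per edge, whatever the topology. Third, Theorem~\ref{thm:flow} makes the sub-Gaussian bound independent of the network and extends it to $\mu\neq\nu$. Fourth, for $\mu\ne\nu$ under a nondegeneracy condition, Theorem~\ref{thm:res} identifies the constant term of $z_n$ as a mean effective resistance. The first two results rest on one deterministic fact: the cost of inserting a point, viewed as a function of its location, is an almost optimal dual potential.

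Section~\ref{sec:flow} sets up the flow formulation and proves this fact. Section~\ref{sec:random} treats the random problem. Section~\ref{sec:examples} shows by exact computation that the error bounds are sharp, and Section~\ref{sec:concl} concludes.

\section{Convex Flow Formulation and Its Perturbations}\label{sec:flow}
Throughout, $C$ and $c_0$ denote positive universal constants that may change from line to line.

\subsection{Basic setting}
Let $(\V,\E)$ be a finite connected graph. Each edge $e$ is an arbitrarily oriented interval of length $l_e>0$. The union of the edges is $\L$, its total length is $L$, and $d$ is the shortest-path distance. Integrals $\mathrm{d}x$ and the measure $\Leb$ refer to length, and derivatives follow the orientation.

An \emph{imbalance} is a finite signed measure $b$ on $\L$ of total mass zero. A \emph{flow} for $b$ is an integrable function $f$ such that
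\[
\int\phi\d b=-\int\phi' f\d x\qquad\text{for all Lipschitz }\phi.
\]
On an edge this means $f(x)=f_e(0)+b((0,x])$, and at nodes it means conservation. We always use this version of $f$, which has bounded variation on each edge. Two flows for $b$ differ by a \emph{circulation}, which is constant on each edge. The convex-flow formulation \cite{TBF,TF,ZO} and Kantorovich duality give the transport cost of $b$ as
\begin{equation}\label{eq:dual}
\|b\|:=\min_{f\text{ flow for }b}\int|f|\d x=\max_{\phi\ 1\text{-Lipschitz}}\int\phi\d b .
\end{equation}
A maximizer is an \emph{optimal potential}. Optimal pairs satisfy $\phi'f=-|f|$ almost everywhere. If $b=\sum_i(\delta_{u_i}-\delta_{v_i})$, then $\|b\|$ is the minimum matching distance and there is an integer-valued optimal flow.

Fix a spanning tree and detach one end of every other edge, so that $\L$ becomes a tree. Let $A_x$ be the part of this tree behind $x$. The \emph{tree flow} $x\mapsto b(A_x)$ is a flow for $b$. We identify $b$ with its tree flow, and extend $\|\cdot\|$ to a continuous seminorm on $L^2(\mathrm{d}x)$ by
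\[
\|g\|=\min_{c\text{ circulation}}\int|g+c|\d x .
\]

\subsection{Perturbation of optimal potentials}
The first lemma says that a small change of the imbalance cannot alter the slope of the potential where the flow is large. It is a dual counterpart of the classical sensitivity bounds for network flows \cite{GV}.

\begin{lemma}\label{lem:persist}
Let $f$ and $\phi$ be an optimal flow and an optimal potential for $b$. Let $\phi_1$ be an optimal potential for $b+s(\alpha-\beta)$, where $\alpha,\beta$ are probability measures and $s\in\mathbb R$. If $|f|>|s|$ on a closed interval $I$ inside an edge, then $\phi_1-\phi$ is constant on $I$.
\end{lemma}

\begin{proof}
Put $\omega=\phi_1-\phi$, and let $\bar\omega(x)$ be the point of the interval $\omega(I)$ nearest to $\omega(x)$. Then $\bar\omega'=\omega'\one\{\omega\in\omega(I)\}$ almost everywhere. The derivative of $\phi_1-\bar\omega$ is therefore $\phi'$ or $\phi_1'$, and this function is $1$-Lipschitz. Optimality of $\phi_1$ gives $\int\bar\omega\d(b+s(\alpha-\beta))\ge0$, so
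\[
\int f\bar\omega'\d x=-\int\bar\omega\d b\le|s|\,\Leb(\omega(I))\le|s|\int_I|\omega'|\d x .
\]
Also $f\omega'=f\phi_1'+|f|\ge0$, so the left side is at least $\int_I|f||\omega'|\d x$. Hence $\omega'=0$ almost everywhere on $I$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $f$ be an optimal flow for $b$, let $\beta$ be a probability measure, and let $s\ne0$. Then $\psi(y)=s^{-1}\|b+s(\delta_y-\beta)\|$ satisfies
\[
0\le\|b\|-\int\psi\d b\le2\int|f|\,\one\{|f|\le|s|\}\d x\le2|s|L .
\]
\end{lemma}

\begin{proof}
The function $\psi$ is $1$-Lipschitz. Let $\phi$ and $I$ be as in Lemma~\ref{lem:persist}, and take $y,y'\in I$. Test $b+s(\delta_{y'}-\beta)$ against an optimal potential for $b+s(\delta_y-\beta)$. By Lemma~\ref{lem:persist},
\[
s\psi(y')\ge s\psi(y)+s\big(\phi(y')-\phi(y)\big).
\]
Exchanging $y$ and $y'$ gives equality, so $\psi'=\phi'$ almost everywhere on $I$. Since $f$ is continuous outside a countable set, such intervals cover almost all of $\{|f|>|s|\}$. Finally,
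\[
\|b\|-\int\psi\d b=\int(|f|+\psi'f)\d x .
\]
The integrand vanishes almost everywhere on $\{|f|>|s|\}$ and lies in $[0,2|f|]$ elsewhere.
\end{proof}

\section{Random Bipartite Matching}\label{sec:random}
Let $\mu,\nu$ be arbitrary Borel probability measures on $\L$. Let $U_i\sim\mu$ and $V_i\sim\nu$ be independent, and write
\[
b_n=\sum_{i\le n}(\delta_{U_i}-\delta_{V_i}),\qquad z_n=\Exp\|b_n\|,\qquad \rho=\frac{\mu+\nu}2,\qquad\eta=\frac{\mu-\nu}2 .
\]
Let $G_\rho$ be the centered Gaussian element of $L^2(\mathrm{d}x)$ with covariance $\rho(A_x\cap A_y)-\rho(A_x)\rho(A_y)$. For Lipschitz $\phi$, the variable $\int\phi'G_\rho\d x$ has variance $\operatorname{Var}_\rho(\phi)$. By duality, the following quantities do not depend on the spanning tree:
\[
\Gamma_n=\Exp\big\|n(\mu-\nu)+\sqrt{2n}\,G_\rho\big\|,\qquad \kappa=\sqrt2\,\Exp\|G_\rho\|,\qquad W=\|\mu-\nu\| .
\]

\subsection{A Gaussian Formula for Arbitrary Distributions}
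We compare $z_n$ with $\Gamma_n$ through a family of Poisson problems. Put $\xi_y=\delta_y-\rho$. On functions $\Phi$ of an imbalance, define the commuting operators
\[
T_y\Phi(b)=\Phi(b+\xi_y),\qquad\Delta_y=T_y+T_y^{-1}-2,\qquad D_y=\tfrac12(T_y-T_y^{-1}).
\]
For point processes $\Pi^+,\Pi^-$ on $\L$, put
\begin{equation}\label{eq:X}
X=\sum_{y\in\Pi^+}\xi_y-\sum_{y\in\Pi^-}\xi_y .
\end{equation}

We use two standard facts about a Poisson process $\Pi$ with finite intensity $\Lambda$ \cite[Chapters 4 and 18]{LP}. The Mecke formula states that $\Exp\sum_{y\in\Pi}g(y,\Pi)=\int\Exp g(y,\Pi+\delta_y)\Lambda(\mathrm{d}y)$. With $\nabla_vg(\Pi)=g(\Pi+\delta_v)-g(\Pi)$, the Fock space isometry implies
\begin{equation}\label{eq:fock}
\int\big(\Exp\nabla_{v_1}\cdots\nabla_{v_r}g(\Pi)\big)^2\d\Lambda^{\otimes r}\le r!\,\Exp g(\Pi)^2 .
\end{equation}

The next lemma bounds second and fourth differences by a dyadic decomposition. For third differences the same argument would lose a logarithm, so these will have to cancel exactly.

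\begin{lemma}\label{lem:smooth}
Let $\alpha_\pm$ be probability measures with $\alpha_++\alpha_-=2\rho$. Let $\Pi^\pm$ be independent Poisson processes with intensities $\lambda_\pm\alpha_\pm$, where $\lambda_\pm\ge\lambda>0$. Then, for $k=1,2$,
\[
\int\sup_\Phi\big|\Exp\Delta_y^k\Phi(X)\big|\,\rho(\mathrm{d}y)\le CL\lambda^{-k/2},
\]
where the supremum is over all $\Phi$ that are $1$-Lipschitz for $\|\cdot\|$.
\end{lemma}

\begin{proof}
The integrand is continuous in $y$. By the reflection $b\mapsto-b$, it suffices to integrate it against $\alpha_+$. We have $\Delta_y^k=T_y^{-k}(T_y-1)^{2k}$, and the class of functions $\Phi$ is invariant under translations. After conditioning on $\Pi^-$, we may thus take $\Pi^-$ empty and $\lambda_+=\lambda$, and replace $\Delta_y^k$ by $(T_y-1)^{2k}$. If $\lambda<1$, the claim follows from $\|\xi_y\|\le L$. Otherwise let $j_*=\lfloor\log_2\lambda\rfloor$.

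Take a closed walk of length $2L$ that covers $\L$. Compose it with the quantile function of the first visit time of an $\alpha_+$-distributed point. This gives a map $\gamma:(0,1)\to\L$ that pushes Lebesgue measure to $\alpha_+$ and satisfies $\sum_I\diam\gamma(I)\le2L$ for disjoint intervals $I$. We realize $\Pi^+$ as the image of a Poisson process of rate $\lambda$ on $(0,1)$.

Fix $u\in(0,1)$, and let $I_j$ be the dyadic interval of length $2^{-j}$ containing $u$. For $0\le j\le j_*$, let $M_j$ be the average of $T_{\gamma(v)}$ over $v\in I_j$. Put $M_{-1}=1$, $M_{j_*+1}=T_{\gamma(u)}$ and $R_j=M_j-M_{j-1}$. Then
\[
T_{\gamma(u)}-1=\sum_{j=0}^{j_*+1}R_j,\qquad \sup|R_j\Phi|\le d_j(u),
\]
where $d_0=L$ and $d_j=\diam\gamma(I_{j-1})$ for $j\ge1$. Note that $\int_0^1d_j\d u\le4L2^{-j}$.

For $j\le j_*$ we have $R_j=\int\chi_j(v)(T_{\gamma(v)}-1)\d v$, with $\chi_0=1$ and $\chi_j=2^j\one_{I_j}-2^{j-1}\one_{I_{j-1}}$. Here $\int\chi_j^2\le2^j$. For bounded $g$ and $r\le3$, \eqref{eq:fock} and Cauchy--Schwarz give
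\begin{equation}\label{eq:R}
\big|\Exp R_{j_1}\cdots R_{j_r}g(X)\big|\le C\sup|g|\prod_{i=1}^r(2^{j_i}/\lambda)^{1/2}.
\end{equation}
This remains true if some indices equal $j_*+1$, because $R_{j_*+1}$ at most doubles the supremum norm and $2^{j_*+1}\ge\lambda$.

Now expand $(\sum_jR_j)^{2k}\Phi$. In each term, apply \eqref{eq:R} to $g=R_j\Phi$, where $j$ is the largest index. Summing over the other indices gives
\[
\sup_\Phi\big|\Exp(T_{\gamma(u)}-1)^{2k}\Phi(X)\big|\le C\sum_{j=0}^{j_*+1}d_j(u)\,(2^j/\lambda)^{k-1/2}.
\]
The integral over $u$ is at most $CL\lambda^{1/2-k}\sum_{j\le j_*+1}2^{j(k-3/2)}$. This is $O(L\lambda^{-1/2})$ for $k=1$ and $O(L\lambda^{-1})$ for $k=2$.
\end{proof}

\begin{lemma}\label{lem:depo}
If $\Pi^+$ and $\Pi^-$ are independent Poisson processes with intensities $n\mu$ and $n\nu$, then $\big|\Exp\|X\|-z_n\big|\le3L$.
\end{lemma}

\begin{proof}
Put $S_k=\sum_{i\le k}(\delta_{U_i}-\mu)$ and $S'_l=\sum_{i\le l}(\delta_{V_i}-\nu)$. The tree flow shows that $\Exp\|S_k\|,\Exp\|S'_k\|\le L\sqrt k/2$. Define $\Theta(r,k,l)=\Exp\|r\eta+S_k-S_l'\|$. Then $z_n=\Theta(2n,n,n)$ and $\Exp\|X\|=\Exp\Theta(N+N',N,N')$, where $N,N'$ are independent Poisson variables of mean $n$.

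By Jensen's inequality, $\Theta$ is nondecreasing in $k$. Given the unordered sample $U_1,\dots,U_k$, the mean of $S_{k-1}$ is $\frac{k-1}kS_k$. A second use of Jensen's inequality gives
\[
\Theta(r,k,l)-\Theta(r,k-1,l)\le\frac{\Exp\|S_k\|}{k}\le\frac{L}{2\sqrt k}.
\]
The same holds in $l$, so $|\Theta(r,k,l)-\Theta(r,n,n)|\le L(|k-n|+|l-n|)/\sqrt n$. By homogeneity of the norm, for $r\ge0$,
\[
\Big|\Theta(r,n,n)-\frac r{2n}z_n\Big|\le\Big|1-\frac r{2n}\Big|\,\Exp\|S_n-S_n'\|\le\frac{L|r-2n|}{2\sqrt n}.
\]
Substitute $(r,k,l)=(N+N',N,N')$ and take expectations. The total error is at most $2L+L/\sqrt2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every network, all probability measures $\mu,\nu$ on it, and every $n\ge1$,
\[
|z_n-\Gamma_n|\le CL .
\]
\end{theorem}

\begin{proof}
For $t\ge1$ put $\lambda=nt^2$ and $\tau=t^{-1}\mathrm{d}\eta/\mathrm{d}\rho$. Then $|\tau|\le1$ and $\int\tau\d\rho=0$. Let $\Pi^\pm$ be independent Poisson processes with intensities
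\[
\lambda(1\pm\tau)\rho=nt^2\rho\pm nt\eta .
\]
Let $X_t$ be given by \eqref{eq:X}, and put $\zeta(t)=\Exp\|X_t\|$. Lemma~\ref{lem:depo} gives $|\zeta(1)-z_n|\le3L$.

For every $t$, the mean and covariance of $X_t/t$ are those of $n(\mu-\nu)+\sqrt{2n}\,G_\rho$. This family is therefore tight in $L^2(\mathrm{d}x)$ and has bounded second moments. Its jumps are $O(1/t)$, so the central limit theorem gives $\zeta(t)/t\to\Gamma_n$. It suffices to prove
\begin{equation}\label{eq:ode}
|t\zeta'(t)-\zeta(t)|\le CL\qquad(t\ge1),
\end{equation}
because then $|(\zeta(t)/t)'|\le CL/t^2$, which is integrable on $[1,\infty)$.

\emph{Step 1: the derivative.} Write $\Phi_0(b)=\|b\|$. Applying $t\,\mathrm{d}/\mathrm{d}t$ to the intensities gives $\lambda(2\pm\tau)\rho$. Differentiate the Poisson series for $\zeta$ term by term, which is allowed because $\|X_t\|$ is at most $L$ times the number of points. The result is
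\begin{equation}\label{eq:der}
\begin{aligned}
t\zeta'(t)&=\lambda\int\Exp\big[(2+\tau)(T_y-1)+(2-\tau)(T_y^{-1}-1)\big]\Phi_0(X_t)\,\rho(\mathrm{d}y)\\
&=2\lambda\int\Exp(\Delta_y+\tau D_y)\Phi_0(X_t)\,\rho(\mathrm{d}y).
\end{aligned}
\end{equation}

\emph{Step 2: the value.} Define
\[
P_y=T_y-T_y^{-1}-\tfrac14(T_y^2-T_y^{-2}).
\]
Lemma~\ref{lem:key}, with $\beta=\rho$ and $s=\pm1,\pm2$, shows that every imbalance $b$ satisfies
\[
\Big|\,\|b\|-\int P_y\Phi_0(b)\,b(\mathrm{d}y)\Big|\le8L .
\]
As a measure, $X_t=\Pi^+-\Pi^--\Sigma\rho$, where $\Sigma=\Pi^+(\L)-\Pi^-(\L)$. Taking $b=X_t$ and using the Mecke formula, we obtain
\begin{equation}\label{eq:val}
\zeta(t)=\lambda\int\Exp\big[(1+\tau)T_y-(1-\tau)T_y^{-1}\big]P_y\Phi_0(X_t)\,\rho(\mathrm{d}y)-\Xi+O(L),
\end{equation}
where $\Xi=\Exp\big[\Sigma\int P_y\Phi_0(X_t)\rho(\mathrm{d}y)\big]$.

\emph{Step 3: the cancellation.} The operator $P_y$ was chosen so that
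\[
\big[(1+\tau)T-(1-\tau)T^{-1}\big]P=2(\Delta+\tau D)-\tfrac14\big[(1+\tau)T+(1-\tau)T^{-1}\big]\Delta^2 .
\]
Both sides are affine in $\tau$, and expanding them at $\tau=\pm1$ verifies the identity. The first term on the right reproduces \eqref{eq:der}. The second contributes at most $CL$ to \eqref{eq:val}, by Lemma~\ref{lem:smooth} with $k=2$.

\emph{Step 4: the term $\Xi$.} Put $J_s(b)=\int\|b+s\xi_y\|\rho(\mathrm{d}y)-\|b\|$. Since $\int\xi_y\rho(\mathrm{d}y)=0$, convexity gives $0\le J_{\pm1}\le\frac12J_{\pm2}$. Hence
\[
\Big|\int P_y\Phi_0\,\rho(\mathrm{d}y)\Big|\le J_2+J_{-2}=\int\Delta_y(T_y+2+T_y^{-1})\Phi_0\,\rho(\mathrm{d}y).
\]
Next use $|\Sigma|\le\sqrt\lambda\,(e^{\Sigma/\sqrt\lambda}+e^{-\Sigma/\sqrt\lambda})$. Each exponential has mean $\exp(2\lambda(\cosh\lambda^{-1/2}-1))\le e^2$. Under the probability measure tilted by either one, $\Pi^\pm$ remain independent Poisson processes, with intensities multiplied by constants in $[1/e,e]$. Lemma~\ref{lem:smooth} with $k=1$ gives $|\Xi|\le C\sqrt\lambda\cdot L/\sqrt\lambda$. This proves \eqref{eq:ode}.
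\end{proof}

\begin{corollary}\label{cor}
For all $\mu,\nu$ and $n$,
\[
\max\{nW,\kappa\sqrt n\}-CL\le z_n\le nW+\kappa\sqrt n+CL .
\]
If $\rho$ has a density that is at least $\theta/L$, with $\theta>0$, then $\kappa\ge c_0L\sqrt{\theta/|\E|}$ and $|z_n/\Gamma_n-1|\le C\sqrt{|\E|/(\theta n)}$.
\end{corollary}

\begin{proof}
Jensen's inequality, the symmetry of $G_\rho$ and the triangle inequality give $\max\{nW,\kappa\sqrt n\}\le\Gamma_n\le nW+\kappa\sqrt n$. Let $\phi_e$ be the distance to the nearer endpoint on $e$, and zero elsewhere. All sums $\sum_e\pm\phi_e$ are $1$-Lipschitz, and $\operatorname{Var}_\rho(\phi_e)\ge\theta l_e^3/(48L)$. Therefore
\[
\kappa\ge c_0\sqrt{\theta/L}\sum_el_e^{3/2}\ge c_0L\sqrt{\theta/|\E|}.
\]
Both claims now follow from Theorem~\ref{thm:main}.
\end{proof}

The distributions in Theorem~\ref{thm:main} may depend on $n$. If $\rho$ is fixed and $\mu-\nu=b/\sqrt n$, then $z_n=\sqrt n\,\Exp\|b+\sqrt2G_\rho\|+O(L)$, which describes the transition between the two cases of \eqref{eq:old}.

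\subsection{Expected Cost under Identical Distributions}\label{sec:same}
In this subsection $\mu=\nu$, so $\Gamma_n=\kappa\sqrt n$. We obtain a smaller error from an exact recursion. Let $Y_j\sim\mu$ be independent, let $(w_1,\dots,w_n)$ be independent of them and uniform on the simplex, and put
\[
\tilde\mu_n=\sum_{j\le n}w_j\delta_{Y_j},\qquad a_n=\Exp\|\tilde\mu_n-\mu\| .
\]
The following identity is due to Xu \cite[Theorem 2]{Xu}. We include a short proof from Lemma~\ref{lem:key}.

\begin{lemma}[Xu]\label{lem:xu}
For every $n\ge1$, $z_n=na_n$.
\end{lemma}

\begin{proof}
Let $\mathsf U,\mathsf V$ be counting measures of masses $k+1$ and $k$, and fix $o\in\L$. The imbalance $\mathsf U-\mathsf V-\delta_o$ has an integer optimal flow, so the error in Lemma~\ref{lem:key} vanishes for $|s|<1$. Taking $\beta=\delta_o$ and $s\downarrow-1$ gives
\[
\int\|\mathsf U-\mathsf V-\delta_y\|\,(\mathsf U-\mathsf V)(\mathrm{d}y)=0 .
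\]
Put $m_k(\mathsf V)=k^{-1}\Exp\|\sum_{i\le k}\delta_{U_i}-\mathsf V\|$. Averaging the display over $\mathsf U=\sum_{i\le k+1}\delta_{U_i}$ yields
\[
m_k(\mathsf V)=\frac1k\int m_{k+1}(\mathsf V+\delta_y)\mathsf V(\mathrm{d}y).
\]
Thus $\Exp m_k(\mathsf V_k)$ is constant along the P\'olya urn started from $\mathsf V_n=\sum_{j\le n}\delta_{Y_j}$. It equals $z_n/n$ at $k=n$. It tends to $a_n$, since the urn proportions converge to a uniform point of the simplex.
\end{proof}

Let $\sigma_q$ have density $q(1-s)^{q-1}$ on $[0,1]$ and be independent of everything else. Define
\[
g_n(s)=\Exp\|(1-s)\tilde\mu_n+s\delta_{Y_{n+1}}-\mu\|,\qquad h_n(q)=\Exp g_n(\sigma_q),\qquad u_n=h_n(2n+1).
\]

\begin{lemma}\label{lem:rec}
We have $a_{n+1}\le u_n\le a_n$ for $n\ge1$. For $n\ge2$,
\begin{equation}\label{eq:rec}
\frac{a_n}{2n+2}-\epsilon_n\le u_{n-1}-u_n\le\frac{a_n}{2n},
\end{equation}
where $0\le\epsilon_n\le2\Exp\big[\sigma^2\Leb\{|f|\le\sigma\}\big]$, $\sigma=\sigma_{2n-1}$, and $f$ is an optimal flow for $\tilde\mu_n-\mu$.
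\end{lemma}

\begin{proof}
The last weight $w_{n+1}$ of $\tilde\mu_{n+1}$ has the law of $\sigma_n$. It is independent of the other weights after renormalization, and these are uniform on the smaller simplex. Hence $h_n(n)=a_{n+1}$. By exchangeability,
\[
h_n(n+1)=\tfrac{n+1}n\,\Exp\big[(1-w_{n+1})\|\tilde\mu_{n+1}-\mu\|\big]=a_{n+1}.
\]

The function $g_n$ is convex, with $g_n(0)=a_n$, and Jensen's inequality gives $g_n(s)\ge(1-s)a_n$. So $g_n'\ge-a_n$. Integration by parts gives
\[
h_n(q+1)-h_n(q)=-\int_0^1g_n'(s)\,s(1-s)^q\d s,
\]
which is zero at $q=n$. Choose $s_0$ with $g_n'\le0$ before $s_0$ and $g_n'\ge0$ after it. For $q>n$, the last integral is unchanged if $(1-s)^q$ is replaced by $(1-s)^n[(1-s)^{q-n}-(1-s_0)^{q-n}]$, and the integrand is then nonpositive. Thus, for integers $q\ge n$,
\begin{equation}\label{eq:h}
0\le h_n(q+1)-h_n(q)\le a_n\Big(\frac1{q+1}-\frac1{q+2}\Big).
\end{equation}
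Since $h_n(q)\to a_n$ as $q\to\infty$, the first claim follows.

Apply Lemma~\ref{lem:key} with $b=\tilde\mu_n-\mu$, $\beta=\tilde\mu_n$ and $s=\sigma$. Multiply by $\sigma$, whose mean is $1/(2n)$, and take expectations:
\begin{equation}\label{eq:mid}
\frac{a_n}{2n}=n\Exp\Big[w_n\,g_{n-1}\big(1-(1-\sigma)(1-w_n)\big)\Big]-h_n(2n-1)+\epsilon_n ,
\end{equation}
with $\epsilon_n$ as stated. Under the weight $nw_n$, the variable $1-w_n$ has density $n(n-1)v^{n-2}(1-v)$. The product $(1-\sigma)(1-w_n)$ then has density
\[
(2n-1)n(n-1)x^{2n-2}\int_x^1(v^{-n-1}-v^{-n})\d v=(2n-1)\big[(n-1)x^{n-2}-nx^{n-1}+x^{2n-2}\big].
\]
The first term on the right of \eqref{eq:mid} is therefore
\[
(2n-1)\big[h_{n-1}(n-1)-h_{n-1}(n)\big]+h_{n-1}(2n-1)=u_{n-1}.
\]
By \eqref{eq:h}, $0\le u_n-h_n(2n-1)\le a_n(\frac1{2n}-\frac1{2n+2})$. Substituting into \eqref{eq:mid} proves \eqref{eq:rec}.
\end{proof}

To control $\epsilon_n$, we bound the length on which the flow can be small.

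\begin{lemma}\label{lem:occ}
Let $Q(u)=\sum_{j\le n}w_j\one\{Y_j\le u\}-u$, with $Y_j$ uniform on $[0,1]$. For an interval $I\subset[0,1]$ of length $p$, put $\ell=\sup_c\Leb\{u\in I:Q(u)\in[c,c+1/n]\}$. Then $\Exp\ell\le C\sqrt{p/n}$.
\end{lemma}

\begin{proof}
The law of $\ell$ depends only on $p$, and $\ell$ is subadditive in $I$. We may therefore assume $I=[0,p]$ with $p\le1/8$. Since $\ell\le p$, we may also assume $np\ge1$. Put $K=\lceil2np\rceil\le3n/8$. By Chebyshev's inequality, $I$ contains at least $K$ sample points with probability at most $1/(np)$. This event contributes at most $1/n\le\sqrt{p/n}$.

Outside this event, $I$ is covered by the first $K$ linear pieces of $Q$. They are determined by two independent vectors: the first $K$ spacings of $n$ uniform points, and the first $K$ weights in order of location. The latter are distributed as spacings of $n-1$ uniform points. For $N\in\{n-1,n\}$, the density of the first $K$ spacings of $N$ points relative to independent exponentials of rate $n$ is
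\[
\frac{\P\big(\mathrm{Poisson}(n(1-t))=N-K\big)}{\P\big(\mathrm{Poisson}(n)=N\big)}\le C,
\]
where $t\le1$ is their sum. The bound follows from Stirling's formula and $N-K\ge n/2$.

After scaling by $n$, it remains to treat the walk $R_0=0$, $R_{k+1}=R_k-E_{k+1}+E'_{k+1}$, with independent standard exponentials. We must show $\Exp\max_{c\in\mathbb Z}O_c\le C\sqrt K$, where
\[
O_c=\sum_{k<K}\Leb\big([R_k-E_{k+1},R_k]\cap[c,c+1]\big).
\]
The compensator of $O_c$ is at most $B_c=\sum_{k<K}\int_c^{c+1}e^{-|x-R_k|}\d x$. The variances of the martingale parts sum over $c$ to at most $\sum_k\Exp E_{k+1}=K$. Hence $\Exp\max O_c\le\sqrt K+\Exp\max B_c$.

The walk has the law of a Brownian motion observed at the arrival times $t_k$ of an independent Poisson process of rate $1/2$. The corresponding resolvent density is $e^{-|x|}$. So $B_c$ is the compensator of the time $O_c'$ that the Brownian motion spends in $[c,c+1]$ before $t_K$, and
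\[
\sum_c\Exp(O_c'-B_c)^2\le K\Exp t_1^2=8K.
\]
Finally, $O_c'$ is at most the maximal Brownian local time, whose mean at time $t$ is a finite constant times $\sqrt t$ \cite{BY}. Thus $\Exp\max B_c\le\sqrt{8K}+C\Exp\sqrt{t_K}\le C\sqrt K$.
\end{proof}

\begin{theorem}\label{thm:same}
Let $\mu=\nu$ and $n\ge2$.
\begin{enumerate}
\item[(a)] For every network and every $\mu$,
\[
\frac{\kappa n}{\sqrt{n+2}}-2L\le z_n\le\frac{\kappa n}{\sqrt{n-1}} .
\]
\item[(b)] If $\mu$ has a density that is at least $\theta/L$, with $\theta>0$, then
\[
\Big|\frac{z_n}{\kappa\sqrt n}-1\Big|\le C\theta^{-3/2}\,\frac{|\E|}n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} and Lemmas~\ref{lem:xu} and~\ref{lem:rec} give $\sqrt n\,u_n\to\kappa$. The right inequality in \eqref{eq:rec} and $a_n\le u_{n-1}$ give
\[
u_n\ge\Big(1-\frac1{2n}\Big)u_{n-1}\ge\sqrt{\frac{n-1}n}\,u_{n-1}.
\]
So $\sqrt n\,u_n$ is nondecreasing, and $a_n\le u_{n-1}\le\kappa/\sqrt{n-1}$. This is the upper bound in (a).

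The left inequality in \eqref{eq:rec} and $a_k\ge u_k$ give $\sqrt{k+1}\,u_{k-1}\ge\sqrt{k+2}\,u_k-\sqrt{k+1}\,\epsilon_k$. Summing over $k>n$,
\begin{equation}\label{eq:low}
z_n\ge nu_n\ge\frac n{\sqrt{n+2}}\Big(\kappa-\sum_{k>n}\sqrt{k+1}\,\epsilon_k\Big).
\end{equation}
Now $\epsilon_k\le2L\Exp\sigma_{2k-1}^2=2L/(k(2k+1))$, so $\sqrt{k+1}\,\epsilon_k\le Lk^{-3/2}$. The sum is at most $2L/\sqrt n$, which proves (a).

For (b), list the edges in order and parametrize them by $\mu$-mass. Edge $e$ becomes an interval of length $\mu(e)$. On it, $\mathrm{d}x\le(L/\theta)\d u$, and every flow for $\tilde\mu_k-\mu$ equals $Q$ plus a constant. Cover $[-\sigma,\sigma]$ by at most $2k\sigma+1$ intervals of length $1/k$. Since $\sigma=\sigma_{2k-1}$ is independent of $Q$, Lemma~\ref{lem:occ} gives
\[
\epsilon_k\le\frac{CL}\theta\,\Exp\big[\sigma^2(2k\sigma+1)\big]\sum_e\sqrt{\mu(e)/k}\le\frac{CL\sqrt{|\E|}}{\theta\,k^{5/2}} .
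\]
The sum in \eqref{eq:low} is then at most $CL\sqrt{|\E|}/(\theta n)$. Divide by $\kappa\ge c_0L\sqrt{\theta/|\E|}$ from Corollary~\ref{cor}, and combine with the upper bound in (a).
\end{proof}

We have not determined whether the inequalities of \cite{FMV,Sharp} also imply the upper bound in (a), and claim no priority for that single inequality.

\subsection{Stochastic Flow}
Optimal flows need not be unique, so we fix a tie-breaking rule. Number the edges. Among flows for $b_n$, minimize lexicographically
\[
\mathbf v(f)=\Big(\int|f|\d x,\ |f_{e_1}(0)|,\ \dots,\ |f_{e_{|\E|}}(0)|\Big).
\]
After subdividing the edges at the sample points, the optimal flows form an integral network polytope. Each later stage fixes one coordinate at the integer of its range nearest to zero, and leaves another such polytope. The minimizer is therefore unique and integer-valued, and it changes sign with $b_n$. We call it the \emph{canonical flow}. Its decomposition into paths is an optimal matching.

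The following theorem sharpens Theorem 8 and Corollary 1 of \cite{ZO}. Its first step is the conformal decomposition argument of \cite{GV}.

\begin{theorem}\label{thm:flow}
For all $\mu,\nu$, every location $x$ and every real $t$, the canonical flow satisfies
\[
\Exp e^{t(f(x)-\Exp f(x))}\le e^{nt^2/4}.
\]
If $\mu=\nu$, then $f(x)$ is symmetric. If moreover $\mu$ has no atom at a node, the expected fraction of matched pairs whose path leaves its starting edge is at most $\sqrt{|\V||\E|/n}$.
\end{theorem}

\begin{proof}
Move one sample point, and let $\hat f$ be the new canonical flow. Write $\hat f-f=p+c$, where $p$ is a unit flow on a simple path, $c$ is a circulation, and both agree in sign with $\hat f-f$. By convexity, $|f+p|+|f+c|\le|f|+|\hat f|$ everywhere. Hence
\[
\mathbf v(f+p)+\mathbf v(f+c)\le\mathbf v(f)+\mathbf v(\hat f)
\]
coordinatewise. Lexicographically $\mathbf v(f+c)\ge\mathbf v(f)$, so $\mathbf v(f+p)\le\mathbf v(\hat f)$. Uniqueness gives $\hat f=f+p$.

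Thus each of the $2n$ points changes $f(x)$ by at most one, and the bounded differences inequality \cite{BLM} gives the exponential bound. Symmetry follows by exchanging supply and demand.

A simple path uses at most $2|\V|$ of the $2|\E|$ edge ends. For $\mu=\nu$, the Efron--Stein inequality \cite{BLM} therefore gives $\sum_{\rm ends}\Exp f^2\le2n|\V|$. A path that leaves its edge uses at least two ends. The expected number of such paths is at most $\frac12\sum_{\rm ends}\Exp|f|\le\sqrt{n|\V||\E|}$.
\end{proof}

\subsection{A Resistance Formula under Nonidentical Distributions}
Suppose that $\mu$ and $\nu$ have densities that are continuous on each closed edge, and let $F$ be an optimal flow for $\mu-\nu$. Call $F$ \emph{nondegenerate} if each of its zeros on a closed edge has $F'\ne0$ and is either an interior point or a node of degree one. Let $x_1,\dots,x_K$ be the interior zeros, and put
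\[
\mathcal R(g)=\min_{c\text{ circulation}}\sum_{k=1}^K\frac{(g+c)(x_k)^2}{|F'(x_k)|},\qquad r(u,v)=\mathcal R(\delta_u-\delta_v).
\]
Fix a minimizing circulation $c[g]$ that depends linearly on $(g(x_k))_k$. By Thomson's principle, $r$ is the effective resistance when a resistor $1/|F'(x_k)|$ is placed at each $x_k$ and the rest of the network conducts perfectly.

The electrical analogy comes from \cite{ZO}, where every edge receives a resistance. The next theorem shows that only the sign changes of $F$ contribute to the constant term. Its proof adapts the local quadratic expansion used for least absolute deviations \cite{Kn}. Let $H_n$ be the tree flow of $(b_n-n(\mu-\nu))/\sqrt n$.

\begin{theorem}\label{thm:res}
Fix a network and distributions with a nondegenerate optimal flow $F$. As $n\to\infty$,
\[
z_n=nW+\iint r(u,v)\,\mu(\mathrm{d}u)\,\nu(\mathrm{d}v)+o(1).
\]
The real-valued flow $nF+\sqrt n\,(H_n+c[H_n])$, which needs one linear solve, has expected cost $z_n+o(1)$.
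\end{theorem}

\begin{proof}
An optimal potential $\phi$ for $\mu-\nu$ satisfies $\phi'=-\sgn F$ almost everywhere, and $\Exp\int\phi\d b_n=nW$. Every flow for $b_n$ has the form $nF+\sqrt n\,g$ with $g=H_n+c$. Its cost exceeds $\int\phi\d b_n$ by
\[
\mathcal Q_n(g)=2\int\big(n|F|+\sqrt n\,g\sgn F\big)_-\d x ,
\]
where $a_-=\max\{-a,0\}$. Hence $z_n-nW=\Exp\min_c\mathcal Q_n(H_n+c)$.

The sets $A_x$ are nested along each edge. By Donsker's theorem and the Skorokhod representation, we may assume that $H_n$ converges uniformly to a Gaussian process $H$ that is continuous on each edge. Substitute $x=x_k+y/\sqrt n$. If $c_n(x_k)\to a$, the contribution of a small neighborhood of $x_k$ to $\mathcal Q_n(H_n+c_n)$ tends to
\[
2\int_{\mathbb R}\Big(|F'(x_k)y|+(H(x_k)+a)\sgn(F'(x_k)y)\Big)_-\d y=\frac{(H(x_k)+a)^2}{|F'(x_k)|}.
\]
If $|c_n(x_k)|\to\infty$, this contribution diverges. For bounded $c_n$, the rest of the network contributes $o(1)$, because $H$ and all circulations vanish at nodes of degree one. It follows that $\mathcal Q_n(H_n+c[H_n])\to\mathcal R(H)$.

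For minimizing circulations $c_n$, the vectors $(c_n(x_k))_k$ are therefore bounded. Their limit points come from circulations, since a linear image of a finite-dimensional space is closed. Thus $\min_c\mathcal Q_n(H_n+c)\to\mathcal R(H)$ as well.

Nondegeneracy gives $\Leb\{|F|\le t\}\le C_Ft$, for a constant $C_F$ depending on the instance. So $\mathcal Q_n(g)\le2C_F\sup|g|^2$. The Dvoretzky--Kiefer--Wolfowitz inequality bounds the fourth moment of $\sup|H_n|$ uniformly in $n$. Both limits consequently hold in expectation.

Finally, $\mathcal R$ is a quadratic form, and $H$ has the covariance of $\delta_{U_1}-\delta_{V_1}-(\mu-\nu)$. Adding $\mu-\nu$ does not change $\mathcal R$, because its flow $F$ vanishes at every $x_k$. Hence $\Exp\mathcal R(H)=\Exp\,r(U_1,V_1)$.
\end{proof}

\section{Exactly Solvable Examples}\label{sec:examples}
We first show that the orders of the errors in Theorems~\ref{thm:main} and~\ref{thm:same} are optimal.

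\begin{proposition}
Let $n\ge m\ge128$.
\begin{enumerate}
\item[(a)] On a star with $m$ equal edges and $\mu=\nu$ uniform, $z_n\le\big(1-\frac m{256n}\big)\kappa\sqrt n$.
\item[(b)] On a single edge with $\mu=\nu=\frac1n\delta_0+(1-\frac1n)\delta_L$, we have $\Gamma_n-z_n\ge L/256$.
\end{enumerate}
\end{proposition}

\begin{proof}
On a tree, the flow at a point that cuts off mass $p$ is the difference $S$ of two independent $\mathrm{Binomial}(n,p)$ variables. Put $a=4p(1-p)$. The Gaussian counterpart of $\Exp|S|$ is $\sqrt{na/\pi}$. Fourier inversion and integration by parts give
\[
\Exp|S|=\frac1{2\pi}\int_0^1\frac{1-(1-aw)^n}{w^{3/2}(1-w)^{1/2}}\d w=\frac{na}\pi\int_0^1\sqrt{\frac{1-w}w}\,(1-aw)^{n-1}\d w .
\]
With $B\sim\mathrm{Beta}(\frac12,n)$ and Euler's function $\Gamma(\cdot)$, this reads
\[
\frac{\Exp|S|}{\sqrt{na/\pi}}=\frac{\sqrt n\,\Gamma(n)}{\Gamma(n+\frac12)}\;\Exp\sqrt{(1-B/a)_+}\,.
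\]
By log-convexity of $\Gamma(\cdot)$, the first factor lies in $[1,1+\frac1{2n}]$. Also $\P(B\le t)\le2\sqrt{nt/\pi}$, so $\P(B\ge\frac1{8n})\ge\frac12$. If $p\le1/m$, the ratio is therefore at most
\[
\Big(1+\frac1{2n}\Big)\Big(1-\frac m{128n}\Big)\le1-\frac m{256n}.
\]
Integrating over the star proves (a). For (b), take $m=n$ and note that $\Gamma_n=L\sqrt{4(1-1/n)/\pi}\ge L$.
\end{proof}

The variance proxy $n/2$ in Theorem~\ref{thm:flow} is also optimal. It equals the variance of the flow on a single edge with $\mu=\nu=\frac12(\delta_0+\delta_L)$.

To illustrate Theorem~\ref{thm:res}, let $\mu$ and $\nu$ be uniform on complementary halves of a circle of length $L$. Then $W=L/4$, and $F$ vanishes at the two midpoints with $|F'|=2/L$. The two resistors are in parallel and have effective resistance $L/4$. They separate $U_1$ from $V_1$ with probability $1/2$. Hence $z_n=nL/4+L/8+o(1)$.

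\section{Conclusion}\label{sec:concl}
The two scaling regimes of random matching on a network are the two ends of one Gaussian formula. That formula is accurate to a constant multiple of the network length, for all distributions and all sample sizes. For identical distributions with density bounded below, its relative error is at most of the order of the number of edges per point. For nondegenerate distinct distributions, the constant term of the expected cost is an effective resistance.

Some limitations remain. The quantity $\Gamma_n$ is the mean of a finite-dimensional convex program with Gaussian data, and we do not give a closed form for it on general networks. The universal constants have not been optimized, and the $o(1)$ term in Theorem~\ref{thm:res} is not uniform in the instance. It would be useful to extend Theorem~\ref{thm:same}(b) to distinct distributions, and to decide whether $z_n/\sqrt n$ is exactly nondecreasing when $\mu=\nu$.

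\begin{thebibliography}{99}
\bibitem{AGGT} V.~Armegioiu, M.~Goldman, F.~Grotto and D.~Trevisan. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717, 2026.
\bibitem{BY} M.~T. Barlow and M.~Yor. (Semi-)martingale inequalities and local times. \emph{Z. Wahrsch. Verw. Gebiete} 55:237--254, 1981.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BGM} E.~del Barrio, E.~Gin\'e and C.~Matr\'an. Central limit theorems for the Wasserstein distance between the empirical and the true distributions. \emph{Ann. Probab.} 27:1009--1071, 1999.
\bibitem{Ess} C.-G. Esseen. On mean central limit theorems. \emph{Kungl. Tekn. H\"ogsk. Handl.} 121, 1958.
\bibitem{FMV} J.~Fakcharoenphol, P.~Manurangsi and P.~Vajanopath. $O(1)$-competitive stochastic online metric matching in general metrics. arXiv:2611.39159, 2026.
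\bibitem{GV} F.~Granot and A.~F. Veinott, Jr. Substitutes, complements and ripples in network flows. \emph{Math. Oper. Res.} 10:471--497, 1985.
\bibitem{HKSM} S.~Hundrieser, M.~Klatt, T.~Staudt and A.~Munk. A unifying approach to distributional limits for empirical optimal transport. arXiv:2202.12790, 2022.
\bibitem{Kn} K.~Knight. Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26:755--770, 1998.
\bibitem{KMT} J.~Koml\'os, P.~Major and G.~Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF.~I. \emph{Z. Wahrsch. Verw. Gebiete} 32:111--131, 1975.
\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{Sharp} A sharp finite-sample matching inequality with applications to stochastic online metric matching. Preprint, arXiv:2612.45832.
\bibitem{SM} M.~Sommerfeld and A.~Munk. Inference for empirical Wasserstein distances on finite spaces. \emph{J. R. Stat. Soc. B} 80:219--238, 2018.
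\bibitem{TBF} K.~Treleaven, J.~Bialkowski and E.~Frazzoli. An $O(M\log M)$ algorithm for bipartite matching with roadmap distances. arXiv:1311.4609, 2013.
\bibitem{TF} K.~Treleaven and E.~Frazzoli. An explicit formulation of the earth mover's distance with continuous road map distances. \emph{American Control Conference}, 2014.
\bibitem{Xu} Y.~Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509, 2026.
\bibitem{ZO} Y.~Zhai and Y.~Ouyang. Deterministic and random bipartite matching on general networks: convex flow reformulation, asymptotic properties, and fast algorithms. arXiv:2609.10938, 2026.
\bibitem{ZSO} Y.~Zhai, S.~Shen and Y.~Ouyang. Average distance of random bipartite matching in one-dimensional space and networks. arXiv:2409.18292, 2024.
\end{thebibliography}

\section{Notation table}
\begin{tabular}{ll}
$\V,\E,\L,L$ & nodes, edges, locations and total length of the network\\
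$\|b\|$ & minimum flow cost of the imbalance $b$\\
$\mu,\nu,\rho,\eta$ & supply law, demand law, their average and half their difference\\
$b_n,z_n$ & realized imbalance and expected optimal matching distance\\
$G_\rho,\Gamma_n$ & Brownian bridge of $\rho$ and the Gaussian formula for $z_n$\\
$W,\kappa$ & transport cost $\|\mu-\nu\|$ and the constant $\sqrt2\,\Exp\|G_\rho\|$\\
$T_y,\Delta_y,D_y,P_y$ & shift by $\delta_y-\rho$ and associated difference operators\\
$\tilde\mu_n,a_n$ & sample with Dirichlet weights and its mean distance to $\mu$\\
$F,r$ & optimal flow for $\mu-\nu$ and the induced effective resistance
\end{tabular}

\end{document}
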